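# A SHARP LOGARITHMIC LAW FOR ERROR ACCUMULATION IN THE TOKEN-LEVEL INTENTION MODEL

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

In-context learning (ICL) lets a large language model (LLM) pick up a task from demonstrations in its prompt. The intention model explains this as Bayesian inference by an LLM whose next-token probabilities, given a latent intention, are off by at most $\delta$. The existing analysis lets this error accumulate linearly in the number $n$ of demonstrations, and gives no lower bound. We determine the worst-case rate for independent demonstrations of $k$ tokens, with one-token outputs and token probabilities bounded below. If the LLM errs on at most $\kappa$ tokens per demonstration, its expected Kullback–Leibler error is $O(\sqrt{\kappa\delta}\log n)$, plus prior and demonstration-shift terms that do not grow with $n$. With ideal demonstrations and constant prior mass on the true intention, $\min\{1,\sqrt{\kappa\delta}\log n\}$ is the exact worst-case order for small $\delta$ and $\delta^{-8}\le n\le e^{k/7}$. For each $n\ge\exp(C/\sqrt\delta)$, we construct a model with $k=O(\log n)$ whose LLM misjudges only the delimiter. It answers correctly with no demonstrations, and incorrectly with probability $1-O(1/n)$ after $n$ of them. Long memory is necessary for this effect: if errors depend only on the last $m$ demonstrations, $\log n$ improves to $\log(m+1)$.

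## 1 INTRODUCTION

In-context learning (ICL) is the ability of a large language model (LLM) to solve a task after reading examples of it, with its parameters fixed (Brown et al., 2020). Experiments show that the result depends on the order of the examples (Lu et al., 2022), and that the effect of corrupted labels changes with their number (Kossen et al., 2024). A theory of ICL should therefore say what happens to an imperfect model as its prompt grows.

Xie et al. (2022) explain ICL as Bayesian inference by an LLM that matches the data distribution exactly. *Intention Model: A Novel Explanation for In-Context Learning* (Anonymous), called IM below, removes this idealization. Given an intention, the LLM may err by $\delta$ on each token, in a way that can depend on the preceding text. The no-free-lunch theorem of IM bounds the resulting noise by an expression containing $nk\delta$, for $n$ demonstrations of $k$ tokens. IM concludes that more demonstrations magnify the error.

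However, an upper bound cannot establish that conclusion, and the perturbation argument behind it controls the posterior only while $nk\delta$ is small. Beyond that point, the errors can change posterior odds by a factor exponential in $nk\delta$. The question is how much of this reaches the prediction.

We answer it in the token-level form of the model, with independent demonstrations, one-token outputs, and a fixed lower bound on token probabilities. We make two **main contributions**. First, an LLM that errs on $\kappa\le k$ tokens per demonstration accumulates error at most $O(\sqrt{\kappa\delta}\log n)$ (Theorem 1). The intentions may be arbitrarily many and arbitrarily close. Second, this rate is attained, until it reaches a constant, for small $\delta$ and $\delta^{-8}\le n\le e^{k/7}$ (Theorem 2 and Corollary 1). These results have the following consequences.

- With one erring token per demonstration and long enough inputs, worst-case failure begins at $n=\exp(\Theta(\delta^{-1/2}))$. The erring token can be the delimiter (Theorem 2) or the output (Theorem 3).
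- Suppose that every token may err, demonstrations are ideal, the true intention has constant prior mass, and $k\ge60\log(1/\delta)$. Then the worst-case error is small for all $n\ge\delta^{-8}$ exactly when $\delta k^3$ is small (Corollary 1).
- Accumulation requires errors with long memory. The contribution of demonstration shift to our bound does not grow with $n$ (Theorem 1).

## 2 PRELIMINARY

**Demonstration structure.** Let $\mathcal O$ be a finite vocabulary. A demonstration $z=(x,y)$ is a string of $k$ tokens whose last token is the output $y$. A fixed, possibly empty, set $F\subseteq\{1,\dots,k-1\}$ of *format positions* holds prescribed tokens, such as delimiters. We count each delimiter as part of the demonstration that follows it. Let $\mathcal Z$ be the set of these strings.

**Demonstration construction.** The demonstrations $S^n=(Z_1,\dots,Z_n)$ and the test pair $Z_{n+1}=(X,Y)$ are independent draws from a distribution $P$ on $\mathcal Z$. The LLM reads $(S^n,X)$ and returns a distribution $p_M(\cdot|S^n,X)$. Logarithms are natural unless a base is shown.

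**Definition 1 (ICL error)** *The ICL error after $n$ demonstrations is*
$$\mathcal E_n=\mathbb E\,\mathrm{KL}\big(P(\cdot|X)\,\|\,p_M(\cdot|S^n,X)\big).$$
*The LLM answers correctly if its most likely output is the most likely output under $P(\cdot|X)$.*

This is the excess log-loss on the test output at a single context length.

## 3 SETUP OF INTENTION MODEL

### 3.1 FORMALIZING THE PREDICTOR

An intention $\theta\in\Theta$ specifies next-token probabilities $p(o|v,\theta)$, where $v$ is the part of the current demonstration already written. At format positions these probabilities do not depend on $\theta$. The user inserts the format tokens, so a demonstration with intention $\theta$ has law
$$P_\theta(z)=\prod_{j\notin F}p(z_j|z_{<j},\theta).$$
Both the independence of demonstrations and the intention-free delimiters follow IM.

The LLM has a prior $\pi$ on $\Theta$ and its own next-token distributions $p_M(o|s,v,\theta)$, where $s$ lists the earlier demonstrations. All functions of $\theta$ are measurable. The posterior $\nu(d\theta|\text{text})$ is proportional to $\pi(d\theta)$ times the product of these probabilities over all tokens of the text. As in Eq. 2 of IM, the prediction is
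$$p_M(y|S^n,x)=\int p_M(y|S^n,x,\theta)\,\nu(d\theta|S^n,x).\tag{1}$$

### 3.2 ASSUMPTION

We keep the token-level content of IM's assumptions and impose no conditions on hidden states. The first assumption corresponds to its positivity conditions on emissions and transitions.

**Assumption 1 (Token floor)** *For some $\gamma>0$, $p(o|v,\theta)\ge\gamma$ for all $o,v,\theta$.*

The second allows demonstration shift. Ideal demonstrations have $P=P_{\theta_g}$ for a ground-truth intention $\theta_g$.

**Assumption 2 (Intention prior)** *For some $\epsilon\ge0$ and $w>0$, the set $\Theta_\epsilon=\{\theta:\mathrm{KL}(P\|P_\theta)\le\epsilon\}$ has $\pi(\Theta_\epsilon)\ge w$.*

The third is the next-token condition in IM's Assumption 4, where $\delta$ is called $\delta_{4,1}$. That condition is the case $\kappa=k$.

**Assumption 3 (Next-token error)** *For some $0<\delta\le\gamma/2$ and all $o,s,v,\theta$,*
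$$|p_M(o|s,v,\theta)-p(o|v,\theta)|\le\delta.$$
*The difference vanishes outside a fixed set of at most $\kappa$ positions in a demonstration, where $1\le\kappa\le k$.*

The errors have *memory* $m\ge1$ if $p_M(o|s,v,\theta)$ depends on $s$ only through its length and its last $m$ demonstrations. We allow $m=\infty$, which is no restriction.

## 4 HOW DEMONSTRATIONS MAGNIFY NEXT-TOKEN ERROR

### 4.1 TARGET OVERVIEW

We ask how fast $\mathcal E_n$ can grow under these assumptions. The LLM's posterior may be far from the exact posterior, so comparing them directly does not work. We instead draw $\theta$ from the LLM's posterior given all $n+1$ pairs and measure its fit to each pair by
$$\phi_\theta(x,y)=\frac{P(y|x)}{P_\theta(y|x)}-1.\tag{2}$$
The expected value of $\phi_\theta$ on the last pair controls $\mathcal E_n$, and its expected average over all pairs is small. What remains is to find how much worse the posterior can fit recent pairs than old ones. We outline the arguments here. Complete proofs are in the appendices.

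### 4.2 A SHARP NO FREE LUNCH THEOREM

**Upper bound.** Reordering the last $2T$ pairs changes every log-likelihood by $O(T\kappa\delta)$. Under a random order, a gap $a$ between the two halves of this window has probability $e^{-\Omega(Ta^2)}$. The errors can therefore sustain only a gap of order $\sqrt{\kappa\delta}$, whatever the value of $T$. Summing over dyadic window lengths gives the following result.

**Theorem 1 (Logarithmic accumulation)** *Suppose that Assumptions 1–3 hold and the errors have memory $m$. Let $N_*=\min\{n+1,\ m,\ \lceil\gamma^{-k}/\delta\rceil\}$. For every $n\ge0$,*
$$\mathcal E_n\le\underbrace{\frac{2\sqrt{\kappa\delta}}{\gamma^{3/2}}\big(\lceil\log_2N_*\rceil+4\big)}_{\text{next-token error}}+\underbrace{\frac1\gamma\sqrt{\frac\epsilon2+\frac{\log(1/w)}{2(n+1)}}}_{\text{demonstration shift and prior}}.$$

**Lower bound.** The losses at the different scales can all occur together. We add many *decoy* intentions, each favoring random wrong outputs, and divide the prompt into stages whose lengths halve. Each stage has a target level of agreement with the data, slightly lower than the previous target. The LLM is exact for decoys that keep meeting the targets, and slightly underestimates the delimiter probability under every other intention. After $\Theta(\log n)$ stages, the posterior rests on decoys that fit the recent demonstrations poorly.

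Below, $c$, $C$ and $n_0$ are positive absolute constants.

**Theorem 2 (Format errors accumulate)** *Let $n\ge n_0$, $n^{-1/8}\le\delta\le1/20$, $f\ge1$ and $k\ge f+3\log n$. There is a model with three tokens, finitely many intentions and $f$ format positions such that:*

1. *Assumptions 1–3 hold with $\gamma=1/10$, $P=P_{\theta_g}$, $\epsilon=0$, $w=\pi(\theta_g)=1-1/n$ and $\kappa=f$. The LLM errs only at format positions.*
2. *$\mathcal E_n\ge c\min\{1,\sqrt{f\delta}\log n\}$.*
3. *If $f\delta\log^2n\ge C$, the LLM answers incorrectly after $n$ demonstrations with probability at least $1-C/n$.*

Failure on the same scale is possible without any delimiters.

**Theorem 3 (Output errors accumulate)** *Let $n\ge n_0$, $C/\log^2n\le\delta\le1/20$ and $k\ge3\log n$. There is a model with three tokens, finitely many intentions and no format positions that satisfies Assumptions 1–3 with $\gamma=1/10$, $P=P_{\theta_g}$, $\epsilon=0$, $w=1-1/n$ and $\kappa=1$. Its LLM errs only on the output token, and answers incorrectly after $n$ demonstrations with probability at least $1-C/n$.*

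Let $\mathcal E_n^*$ be the supremum of $\mathcal E_n$ over all models with given $k,\kappa,\delta$ that satisfy Assumptions 1–3 with $\gamma=1/10$, $\epsilon=0$ and $w=1/2$. We write $\asymp$ for equality up to absolute constant factors.

**Corollary 1 (Sharp no free lunch theorem for ICL)** *For all sufficiently small $\delta$, all $k\ge60\log(1/\delta)$ and all $1\le\kappa\le k$,*
$$\mathcal E_n^*\asymp\min\{1,\sqrt{\kappa\delta}\,\log n\}\qquad\text{for }\delta^{-8}\le n\le e^{k/7},$$
*and*
$$\sup_{n\ge\delta^{-8}}\mathcal E_n^*\asymp\min\{1,k\sqrt{\kappa\delta}\}.$$

### 4.3 CONSEQUENCES FOR EXPLAINING ICL

**Next-token error.** In both constructions, the LLM answers correctly with no demonstrations. An exact LLM with the same prior answers correctly at all context lengths simultaneously, with probability at least $1-1/(n-1)$ (Appendix C.1). The failure is thus caused by the accumulation of next-token error. This proves IM's qualitative claim as a worst-case statement, at a logarithmic rate.

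**Demonstration shift.** Theorem 1 permits any $P$, including demonstrations with flipped or random labels. Its term in $\epsilon$ has no factor that grows with $n$. If $\mathrm{KL}(P\|P_{\theta_g})\le\epsilon$, the guarantee also transfers to the ground-truth task (Appendix D):
$$\mathbb E_{S^n}\mathbb E_{x\sim P_{\theta_g}}\mathrm{TV}\big(P_{\theta_g}(\cdot|x),p_M(\cdot|S^n,x)\big)\le\sqrt{\mathcal E_n/2}+3\sqrt{\epsilon/2}.\tag{3}$$

**Prediction smoothness.** IM also assumes that similar intentions give similar predictions just after a delimiter. Theorem 1 needs no such assumption. Nor would it prevent failure: in Theorem 2 with $f=1$, the token after the delimiter has the same distribution under every intention.

**Memory.** If the errors depend only on the position and the previous demonstration, the first term of Theorem 1 is $O(\sqrt{\kappa\delta})$ for every $n$. The logarithm counts the time scales over which errors can depend on the past.

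## 5 RELATED WORK

Bayesian accounts of ICL begin with Xie et al. (2022). Wies et al. (2023), Zhang et al. (2023) and Tong et al. (2026) allow imperfect pretraining. They measure the error of the final predictive distribution, so it enters as an additive term. IM places the error inside Bayes' rule, which creates the question studied here.

Classical information-theoretic bounds control the error averaged over context lengths (Barron, 1998), as does the ICL analysis of Jeon et al. (2024). Results on corrupted expert advice (Amir et al., 2020) and approximate posteriors (Ohn, 2026) also concern cumulative loss. Averaging hides the effect found here (Appendix D). We know of no earlier matching bounds at a single context length for history-dependent likelihood errors.

Our proofs build on several known ideas. Khanin et al. (2003) showed that a bounded time-dependent potential can accelerate minimizers of a quadratic action to speed of order $\log T$ in time $T$, and no further. Their mechanism, equal increments over geometrically shrinking intervals, inspired both of our bounds. Grünwald & Langford (2007) used many random predictors to defeat misspecified Bayesian inference. Our decoys form a random energy model (Derrida, 1981), which we estimate by the standard fractional-moment method. Appendix B.1 uses the leave-one-out identity of Gelfand & Dey (1994).

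## 6 LIMITATION

**Worst-case constructions.** Our examples depend on $n$, use exponentially many intentions, and have errors that depend on the whole prompt. They show what the assumptions can guarantee. We make no claim that trained LLMs behave this way.

**Hidden states.** The lower bounds concern Assumptions 1–3. We do not claim that the examples satisfy IM's additional hidden-state bounds with constants independent of $n$.

**Parameter range.** Sharpness is proved only in the range of Corollary 1. We do not prove that the dependence on $\gamma$, $\epsilon$ or $w$ is optimal.

## 7 CONCLUSION

In the token-level intention model, demonstrations magnify next-token error at most logarithmically. For ideal demonstrations, small $\delta$ and $\delta^{-8}\le n\le e^{k/7}$, the worst-case ICL error has order exactly $\min\{1,\sqrt{\kappa\delta}\log n\}$. A better guarantee in this range requires a further assumption, such as limited memory of the errors.

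## A SOME PROPOSITIONS

We collect three standard facts.

**Proposition 1.** *Let $R,R'$ be probability measures. Suppose that under $R'$, conditionally on some $\sigma$-field, $H$ is the centered average of $T$ draws from an interval of length $1/\gamma$. The draws are either independent or sampled without replacement from a finite population. Then*
$$|\mathbb E_RH|\le\gamma^{-1}\sqrt{\mathrm{KL}(R\|R')/(2T)}.$$

Proof: Hoeffding's lemma gives $\mathbb E_{R'}e^{aH}\le e^{a^2/(8T\gamma^2)}$ for independent draws and all real $a$. By Theorem 4 of Hoeffding (1963), sampling without replacement does not increase the expectation of a continuous convex function of the sum. So the bound holds in both cases. Now optimize over $a$ in $a\,\mathbb E_RH\le\mathrm{KL}(R\|R')+\log\mathbb E_{R'}e^{aH}$. ∎

Define
$$\psi(h)=\log\cosh h,\quad I(u)=u\operatorname{atanh}u-\psi(\operatorname{atanh}u),\quad\beta=\operatorname{atanh}\tfrac12,\quad g(u)=\beta u-\psi(\beta).$$
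Note that $\beta<0.55$ and $I(1/2)<0.14$.

**Proposition 2.** *For $u,u'\in[0,1/2]$ and $\alpha=\operatorname{atanh}(u)/\beta$,*
$$\psi(\alpha\beta)-\alpha\psi(\beta)=\alpha g(u)-I(u),$$
$$I(u')-I(u)\le\alpha\big(g(u')-g(u)\big)+(u-u')^2.$$
*In particular, $I(u')-g(u')\le(1/2-u')^2$. Also, a sum of $T$ fair signs equals a given attainable value $a\in(-T,T)$ with probability between $e^{-TI(a/T)}/(T+1)$ and $e^{-TI(a/T)}$.*

Proof: The identity follows from the definitions. The inequality is Taylor's theorem, since $I'(u)=\alpha\beta$ and $I''\le4/3$ on $[0,1/2]$. The special case is $u=1/2$, where $I(u)=g(u)$. The last statement is the usual entropy bound on binomial coefficients. ∎

**Proposition 3.** *Let $L_i=2^{-i}L_0$, let $\ell_i=L_i/2$ for $i<r$, and let $\ell_r=L_r$. For $0\le i\le r$,*
$$\sum_{j=i}^r\ell_j=L_i,\qquad\sum_{j=i}^r\ell_j(j-i)^2\le3L_i,\qquad\sum_{j=i}^r\ell_j(j-i)^4\le75L_i.$$

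Proof: The numbers $\ell_j/L_i$ give the law of $i+\min\{G,r-i\}$, where $\Pr(G=a)=2^{-a-1}$ for $a\ge0$. We have $\mathbb EG^2=3$ and $\mathbb EG^4=75$. ∎

## B PROOF OF THEOREM 1

Let $N=n+1$ and $\Delta=2\kappa\delta/\gamma$. Let $W_t(\theta)$ be the LLM's probability of $Z_t$ given $\theta$ and $Z_{<t}$, divided by the product of the true probabilities of its format tokens. The divisor does not depend on $\theta$, so
$$\nu(d\theta|Z_{1:N})\propto\pi(d\theta)\prod_{t=1}^NW_t(\theta).$$
Since $|\log(1+a)|\le2|a|$ for $|a|\le1/2$, Assumptions 1 and 3 give
$$|\log W_t(\theta)-\log P_\theta(Z_t)|\le\Delta.\tag{4}$$

Let $R$ be the joint law of $Z_{1:N}\sim P^N$ and $\theta\sim\nu(\cdot|Z_{1:N})$. In Eq. 2, choose any distribution $P(\cdot|x)$ when $P(x)=0$. Then $\phi_\theta$ takes values in $[-1,1/\gamma-1]$ and has mean zero under $P_\theta$. For nonempty $U\subseteq[N]$, put
$$s(U)=\frac1{|U|}\sum_{t\in U}\mathbb E_R\,\phi_\theta(Z_t).$$

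### B.1 THE LAST PAIR

By Bayes' rule,
$$\int\frac{\nu(d\theta|S^n,X,Y)}{p_M(Y|S^n,X,\theta)}=\frac1{p_M(Y|S^n,X)}.$$
The reciprocals of $p_M(Y|S^n,X,\theta)\ge\gamma/2$ and $P_\theta(Y|X)\ge\gamma$ differ by at most $2\delta/\gamma^2\le\sqrt\Delta/\gamma$. Using $\log a\le a-1$, we obtain
$$\mathcal E_n\le\mathbb E_R\frac{P(Y|X)}{p_M(Y|S^n,X,\theta)}-1\le s(\{N\})+\frac{\sqrt\Delta}\gamma.\tag{5}$$

### B.2 THE WHOLE PROMPT

Let $R'$ be the law of $\theta\sim\pi$ and $Z_{1:N}\sim P_\theta^N$. Apply Eq. 4 to the numerator and the denominator of the posterior:
$$\mathrm{KL}(R\|R')\le2N\Delta+\mathbb E\log\frac{P^N(Z_{1:N})}{\int P_\theta^N(Z_{1:N})\,\pi(d\theta)}\le2N\Delta+N\epsilon+\log\frac1w.$$
The second step restricts the integral to $\Theta_\epsilon$ and uses Jensen's inequality. Under $R'$, given $\theta$, the variables $\phi_\theta(Z_t)$ are independent and centered. Proposition 1 gives
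$$s([N])\le\frac{\sqrt\Delta}\gamma+\frac1\gamma\sqrt{\frac\epsilon2+\frac{\log(1/w)}{2N}}.\tag{6}$$

### B.3 COMPARING WINDOWS

**Proposition 4.** *Let $\emptyset\ne U\subseteq V\subseteq G\subseteq[N]$. Suppose that no $W_t$ with $t\notin G$ depends on $(Z_j)_{j\in V}$. Then*
$$|s(U)-s(V)|\le\gamma^{-1}\sqrt{\Delta|G|/|U|}.$$

Proof: Define $\tilde R$ like $R$, but replace $W_t(\theta)$ by $P_\theta(Z_t)$ in the posterior for each $t\in G$. By Eq. 4, $dR/d\tilde R\le e^{2|G|\Delta}$, so $\mathrm{KL}(R\|\tilde R)\le2|G|\Delta$.

The law $\tilde R$ is invariant under permutations of $(Z_j)_{j\in V}$. Condition on $\theta$ and on the multiset of these pairs. The values $\phi_\theta(Z_t)$, $t\in U$, are then a sample without replacement from the values indexed by $V$. Apply Proposition 1 to the difference of the two averages. ∎

Let $U_T$ be the set of the last $T$ indices. For $T\le T'\le\min\{2T,N\}$, Proposition 4 applies with $U=U_T$ and $V=G=U_{T'}$, because $W_t$ does not depend on later pairs. Doubling the window repeatedly gives
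$$|s(\{N\})-s(U_{N_*})|\le\gamma^{-1}\sqrt{2\Delta}\,\lceil\log_2N_*\rceil.\tag{7}$$

We next show that
$$|s(U_{N_*})-s([N])|\le2\gamma^{-1}\sqrt{3\Delta}.\tag{8}$$
This is trivial if $N_*=N$. Otherwise one of two cases holds.

*Case $N_*=m$.* Partition the first $N-m$ indices into at most $N/m$ intervals $B$ of length at most $m$. Take $U=U_m$ and $V=U\cup B$, and let $G$ consist of $V$ and the $m$ indices following $B$. The memory condition makes Proposition 4 applicable, with $|G|\le3m$. Hence
$$|B|\,|s(U)-s(B)|=(m+|B|)\,|s(U)-s(V)|\le2m\gamma^{-1}\sqrt{3\Delta}.$$
Sum over $B$ and divide by $N$ to get Eq. 8.

*Case $N_*=\lceil\gamma^{-k}/\delta\rceil$.* Assumption 1 implies $|\mathcal Z|\le\gamma^{-k}$. By Cauchy–Schwarz, the empirical law of $T$ draws has expected total variation distance at most $\frac12\sqrt{|\mathcal Z|/T}$ from $P$. The empirical laws on $U_{N_*}$ and $[N]$ therefore have expected distance at most $\sqrt\delta\le\sqrt\Delta$. Every $\phi_\theta$ has range of length at most $1/\gamma$, so Eq. 8 follows.

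Add Eqs. 5–8, and use $2+2\sqrt3\le4\sqrt2$ and $\sqrt{2\Delta}=2\sqrt{\kappa\delta/\gamma}$. This proves Theorem 1. ∎

## C PROOF OF THEOREMS 2 AND 3

Throughout, $n$ is sufficiently large and implied constants are absolute. For Theorem 3, set $f=0$.

### C.1 THE INTENTIONS

Let $\mathcal O=\{-1,0,1\}$. The first $f$ positions are format positions and hold $0$. Under every intention, the next-token distribution is uniform at each of the first $k-1$ positions. There are $3^{k-f-1}\ge n^3/3$ equally likely inputs $x$.

Set $P_0(0)=2/5$ and $P_0(\pm1)=3/10$. Each intention is described by a function $\theta(x)\in\{-1,0,1\}$, with
$$P_\theta(y|x)=P_0(y)\big(1+\theta(x)y/2\big).$$
All next-token probabilities are at least $3/20$. The ground truth is $\theta_g\equiv0$, with prior mass $1-1/n$, so the correct answer is $0$.

There are also $M_0$ indexed decoys, each of prior mass $1/(nM_0)$, where $M_0$ is chosen below. We draw all their values $\theta(x)$ as independent fair signs. Every decoy gives probability $9/20$ to a wrong output and $2/5$ to the correct one. We prove our bounds on average over the decoys, and then fix a realization at which the relevant quantity is at least its average.

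For an exact LLM, the posterior odds of the decoys against $\theta_g$ form a nonnegative martingale starting at $1/(n-1)$. By Ville's inequality, they stay below $1$ forever with probability at least $1-1/(n-1)$. On that event, each wrong output has predicted probability at most $3/8<2/5$. This proves the comparison made in Sec. 4.3.

### C.2 THE ERRORS

Call a demonstration a *round* if its output is nonzero. Let $\tau$ be the number of rounds in $S^n$. If round $s$ is $(x,y)$, a decoy has *sign* $\sigma_s(\theta)=\theta(x)y$ in that round. Its exact likelihood ratio against $\theta_g$ is
$$1+\sigma_s/2=e^{\beta\sigma_s-\psi(\beta)}.$$
The ratio is $1$ for demonstrations that are not rounds.

Set
$$\rho=n^{2/3},\qquad r=\lfloor\tfrac18\log_2n\rfloor,\qquad L_0=3n/5,$$
and define $L_i,\ell_i$ as in Proposition 3. Then $L_r\ge\frac35n^{7/8}$. Let $t_i=\lfloor L_0-L_i\rfloor$. For $i<r$, *stage $i$* consists of rounds $t_i+1,\dots,t_{i+1}$. Stage $r$ consists of all later rounds.

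We will choose targets $1/2\ge u_0\ge\dots\ge u_r\ge0$ such that
$$u_{r-1}\ge\frac1{8r^2},\qquad\text{and either }u_r=0\text{ or }u_r\ge\frac18.\tag{9}$$
For $i<r$, choose an attainable sum $a_i$ of $t_{i+1}-t_i$ signs within $1$ of $u_i(t_{i+1}-t_i)$. Let $p_i$ be its probability for fair signs. Proposition 2 gives $\log p_i=-\ell_iI(u_i)+O(\log n)$. Define
$$M_r=\begin{cases}1,&u_r=0,\\ \lceil e^{\ell_rI(u_r)+2\rho}\rceil,&u_r\ge1/8,\end{cases}\qquad M_i=\lceil nM_{i+1}/p_i\rceil\quad(i<r).$$
It follows that
$$\log M_i=\sum_{j=i}^r\ell_jI(u_j)+O(\rho).\tag{10}$$

Let $A_0$ contain all decoys. Let $A_{i+1}$ contain the first $M_{i+1}$ members of $A_i$ whose signs in stage $i$ sum to $a_i$, or all such members if there are fewer. During stage $i$, the members of $A_i$ are *active*. Every other intention, including $\theta_g$, is *inactive*. The status of an intention in a round is determined by earlier rounds, so the LLM can use it.

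We consider two LLMs, each exact except as stated.

**Format errors.** After a round in which $\theta$ is inactive, the LLM gives token $0$ probability $e^{-\lambda/f}/3$ at each of the next $f$ format positions. It splits the remaining probability evenly. This multiplies the likelihood of $\theta$ by $e^{-\lambda}$. The test input also begins with format tokens, so every round in $S^n$ is counted. Assumption 3 holds if $0<\lambda\le3f\delta$.

**Output errors.** Under a decoy that is inactive for the coming round, the LLM predicts $P_0(y)(1+\theta(x)y\tanh(\beta+d))$. Under $\theta_g$, it predicts $P_0(y)(1+y\tanh d)$. Assumption 3 holds if $0<d\le\delta$.

With no demonstrations, both LLMs answer $0$, since $\theta_g$ has mass $1-1/n$ and $d\le1/20$.

### C.3 THE POSTERIOR WEIGHTS

Call the data *good* if the $n+1$ inputs are distinct, $|\tau-L_0|\le\rho$, and the outputs in $S^n$ sum to at most $\rho$ in absolute value. By a union bound and Hoeffding's inequality, the data are good with probability $1-O(1/n)$.

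Fix good data. The signs of all decoys in all rounds, together with their values at the test input, are independent and fair. Given $|A_i|=M_i$, the number of members meeting the target is binomial with mean at least $nM_{i+1}$. A Chernoff bound shows that $|A_i|=M_i$ for every $i$, except with probability at most $re^{-n/8}$.

The *weight* of an intention is its prior mass times its LLM likelihood, divided by the exact likelihood under $\theta_g$. Write $\mathcal W(A)$ for the total weight of a set $A$ after reading $(S^n,X)$. The posterior is proportional to $\mathcal W$. Define
$$\Lambda=-\sum_{j=0}^r\ell_j\big(I(u_j)-g(u_j)\big)\ \ge\ -\sum_{j=0}^r\ell_j(\tfrac12-u_j)^2,\tag{11}$$
where the inequality is from Proposition 2. All members of $A_i$ have the same weight $\omega_i$ after round $t_i$. By Eq. 10,
$$\log\omega_i=-\log(nM_0)+\sum_{j<i}\ell_jg(u_j)+O(r)=\Lambda-\sum_{j=i}^r\ell_jg(u_j)+O(\rho).\tag{12}$$

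For $i<r$, put $\alpha_i=\operatorname{atanh}(u_i)/\beta\in[u_i,1]$ and
$$b_i=\begin{cases}\lambda&\text{for format errors},\\[2pt] \displaystyle\int_\beta^{\beta+d}\big(\tanh h-\tanh(\alpha_ih)\big)\,dh&\text{for output errors}.\end{cases}$$

**Proposition 5.** *Assume Eq. 9, and $\lambda\le1$ or $d\le1$ as appropriate. Given good data, the following hold with probability $1-O(1/n)$:*
$$\log\mathcal W(A_r)\ge\Lambda-O(\rho),\tag{13}$$
*and, for all $i<r$,*
$$\log\mathcal W(A_i\setminus A_{i+1})\le\Lambda+\frac1{u_i}\sum_{j=i}^r\ell_j(u_i-u_j)^2-\frac{b_iL_i}2+O(\rho r^2).\tag{14}$$

Proof: The last stage has $T=\tau-t_r$ rounds, where $|T-\ell_r|\le\rho+1$. Condition on the earlier signs, with $|A_r|=M_r$.

If $u_r=0$, the single member of $A_r$ has last-stage sum at least $-\rho$, except with probability $e^{-\rho^2/(2n)}$. If $u_r\ge1/8$, Proposition 2 shows that each member independently has a sum within $1$ of $u_rT$ with probability at least $e^{-\ell_rI(u_r)-\rho}$. Some member does so, except with probability $\exp(-e^\rho)$. In both cases, some member gains log-weight at least $\ell_rg(u_r)-O(\rho)$. Together with Eq. 12, this proves Eq. 13.

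For Eq. 14, fix $i<r$, write $\alpha=\alpha_i$, and condition on the signs through round $t_i$. For each $\theta\in A_i$, let $V(\theta)$ be the factor by which its weight would subsequently change if it were active in stage $i$ and inactive afterwards. Then
$$\mathcal W(A_i\setminus A_{i+1})\le\omega_i\sum_{\theta\in A_i}V(\theta).$$
An active round contributes $\psi(\alpha\beta)-\alpha\psi(\beta)$ to $\log\mathbb EV^\alpha$. For either LLM, an inactive round contributes that quantity minus $\alpha b_i$. We have $\tau-t_i=L_i+O(\rho)$ and $\tau-t_{i+1}=L_i/2+O(\rho)$. Proposition 2 therefore gives
$$\log\mathbb EV^\alpha=L_i\big(\alpha g(u_i)-I(u_i)\big)-\alpha b_iL_i/2+O(\rho).$$

Since $0<\alpha\le1$, we have $(\sum V)^\alpha\le\sum V^\alpha$. Apply Markov's inequality, $|A_i|\le M_i$ and Eq. 10. Except with probability $e^{-\rho}$,
$$\begin{aligned}\alpha\log\sum_{\theta\in A_i}V(\theta)&\le\sum_{j=i}^r\ell_j\big(I(u_j)-I(u_i)+\alpha g(u_i)\big)-\frac{\alpha b_iL_i}2+O(\rho)\\&\le\alpha\sum_{j=i}^r\ell_jg(u_j)+\sum_{j=i}^r\ell_j(u_i-u_j)^2-\frac{\alpha b_iL_i}2+O(\rho).\end{aligned}$$
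The second line uses Proposition 2 again. Divide by $\alpha$, use $1/\alpha\le1/u_i\le8r^2$, and add Eq. 12. A union bound over $i$ finishes the proof. ∎

### C.4 PROOF OF THEOREM 2

Use format errors. Let $\eta_0=\sqrt{3f\delta/14}$, and choose
$$\eta=\begin{cases}1/r,&r\eta_0\ge1,\\ \eta_0/2,&r\eta_0<1,\end{cases}\qquad\lambda=14\eta^2,\qquad u_i=\tfrac12(1-i\eta)^2.$$
Then $\lambda\le\min\{1,3f\delta\}$ and $\eta\ge n^{-1/16}/5$. Eq. 9 holds, with $u_r=0$ in the first case and $u_r\ge1/8$ in the second. Item 1 holds by construction.

**The posterior concentrates on $A_r$.** For $j\ge i$,
$$0\le u_i-u_j\le(j-i)\eta(1-i\eta)=(j-i)\eta\sqrt{2u_i}.$$
By Proposition 3, the second term on the right of Eq. 14 is at most $6\eta^2L_i$, while $b_iL_i/2=7\eta^2L_i$. Hence
$$\log\mathcal W(A_i\setminus A_{i+1})\le\Lambda-\eta^2L_i+O(\rho r^2).$$
Since $1/2-u_j\le j\eta$, Eq. 11 gives $\Lambda\ge-3\eta^2L_0$. The ground truth is always inactive, so
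$$\log\mathcal W(\{\theta_g\})\le-\lambda\tau\le\Lambda-11\eta^2L_0+O(\rho).$$
Now $\eta^2L_r=\Omega(n^{3/4})$, whereas $\rho r^2=O(n^{2/3}\log^2n)$. Comparing with Eq. 13 yields
$$\Pr\big(\nu(A_r|S^n,X)\ge1-1/n\big)\ge1-O(1/n).\tag{15}$$

Let $\mu$ be the posterior mean of $\theta(X)$. The LLM predicts $P_0(y)(1+\mu y/2)$, so its KL error is
$$-\tfrac3{10}\log(1-\mu^2/4)\ge3\mu^2/40.\tag{16}$$

**Case $r\eta_0\ge1$.** Here $M_r=1$. Fix decoys for which Eq. 15 holds. On its event $|\mu|\ge1-2/n$, so the LLM answers incorrectly and Eq. 16 is bounded below by a constant. This proves item 2 in this case. It also proves item 3, because $f\delta\log^2n\ge C$ implies $r\eta_0\ge1$ for large $C$.

**Case $r\eta_0<1$.** Condition on good data and on the signs through round $t_r$, with $|A_r|=M_r$. Relabel the last-stage signs as $\sigma_1,\dots,\sigma_T$, and put $\sigma_{T+1}(\theta)=\theta(X)$. These form an $M_r\times(T+1)$ array of independent fair signs.

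Let $\mu'$ be the average of $\sigma_{T+1}$ over $A_r$ with weights $\prod_{s\le T}(1+\sigma_s/2)$. This is the posterior mean restricted to $A_r$, and its law is symmetric about zero. Let $\langle\cdot\rangle$ denote the average over $A_r$ with weights $\prod_{s\le T+1}(1+\sigma_s/2)$. Averaging over the two signs of $\mu'$ gives
$$\mathbb E\langle\sigma_{T+1}\rangle=\mathbb E\frac{\mu'+1/2}{1+\mu'/2}=\frac12\,\mathbb E\frac{1-\mu'^2}{1-\mu'^2/4}\ge\frac{1-\mathbb E\mu'^2}2.$$
The columns of the array are exchangeable. With $h=\operatorname{atanh}u_r\ge1/8$, we therefore also have
$$\begin{aligned}\mathbb E\langle\sigma_{T+1}\rangle&=\mathbb E\Big\langle\frac1{T+1}\sum_{s\le T+1}\sigma_s\Big\rangle\le\mathbb E\max_{\theta\in A_r}\frac1{T+1}\sum_{s\le T+1}\sigma_s(\theta)\\&\le\frac1h\Big(\frac{\log M_r}{T+1}+\psi(h)\Big)=u_r+O(\rho/\ell_r).\end{aligned}$$
The second inequality is the exponential-moment bound for a maximum, and the final equality uses $I(u_r)+\psi(h)=hu_r$. Since $\rho/\ell_r=O(n^{-5/24})$,
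$$\mathbb E\mu'^2\ge1-2u_r-O(n^{-5/24})\ge r\eta-O(n^{-5/24}).$$

On the event in Eq. 15, $|\mu-\mu'|\le2/n$. The events on which we conditioned have total probability $1-O(1/n)$. Since $\eta\ge n^{-1/16}/5$, we obtain $\mathbb E\mu^2\ge r\eta/2$ unconditionally. By Eq. 16, some realization of the decoys has
$$\mathcal E_n\ge3r\eta/80\ge c\sqrt{f\delta}\log n.$$
This proves item 2. ∎

### C.5 PROOF OF THEOREM 3

Use output errors, with
$$\eta=\frac\pi{2(r+1)},\qquad d=5000\eta^2,\qquad\xi_i=(i+1)\eta,\qquad u_i=\tfrac12\cos^2\xi_i,\qquad v_i=\tfrac12-u_i=\tfrac12\sin^2\xi_i.$$
In this subsection $\pi$ is the usual constant. If $C$ is large enough, then $d\le\delta\le1/20$. We have $u_r=0$ and $u_{r-1}=v_0\ge1/(8r^2)$, so Eq. 9 holds.

For $j>i$, concavity of the sine gives $\sin\xi_j\le\frac{j+1}{i+1}\sin\xi_i\le2(j-i)\sin\xi_i$. Therefore
$$u_i-u_j=\tfrac12\sin(\xi_j-\xi_i)\sin(\xi_i+\xi_j)\le(j-i)\eta\cos\xi_i\sin\xi_j\le4(j-i)^2\eta\sqrt{u_iv_i}.$$
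By Proposition 3, the second term on the right of Eq. 14 is at most $1200\eta^2v_iL_i$.

On $[0,\beta+d]\subset[0,0.6]$, the derivative of $\tanh$ lies in $[1/2,1]$. For $h\in[\beta,\beta+d]$, this gives
$$\tanh h-\tanh(\alpha_ih)\ge(\beta-\alpha_i\beta)/2\ge v_i/2.$$
Thus $b_iL_i/2\ge dv_iL_i/4=1250\eta^2v_iL_i$, and Eq. 14 becomes
$$\log\mathcal W(A_i\setminus A_{i+1})\le\Lambda-50\eta^2v_iL_i+O(\rho r^2).$$

A round with output $y$ multiplies the weight of $\theta_g$ by $e^{dy-\psi(d)}$, and $\psi(d)\ge d^2/4$. On good data,
$$\log\mathcal W(\{\theta_g\})\le-d^2L_0/4+O(\rho).$$
Since $v_j^2\le(j+1)^4\eta^4/4\le2(j^4+1)\eta^4$, Eq. 11 and Proposition 3 give $\Lambda\ge-152\eta^4L_0$.

So $\theta_g$ and each of the $r$ discarded groups have log-weight at most $\Lambda-\Omega(n^{7/8}/r^4)$. Together with Eq. 13, this proves Eq. 15 for the present LLM. Fix decoys for which Eq. 15 holds. On its event, one active decoy has posterior mass at least $1-1/n$. The LLM then gives a wrong output probability at least $(1-1/n)\cdot9/20$, and gives the correct output probability $2/5$. It answers incorrectly. ∎

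## D REMAINING DETAILS

**Proof of Corollary 1.** Take $\delta\le1/20$ small enough that $\delta^{-8}\ge n_0$. Predicted probabilities are at least $\gamma/2$, so $\mathcal E_n\le\log20$. For $n\ge\delta^{-8}$, the second term in Theorem 1 is $O(\delta^4)$. Also, $\log N_*=O(\min\{\log n,k\})$, because $k\ge60\log(1/\delta)$. This gives both upper bounds.

For the first lower bound, apply Theorem 2 with $f=\lceil\kappa/2\rceil$. Its length condition holds because $k\ge7\log n$ implies $k-f\ge(k-1)/2\ge3\log n$. For the second, take $n=\lfloor e^{k/7}\rfloor$, which is at least $\delta^{-8}$. ∎

**Proof of Eq. 3.** Let $a=\mathrm{TV}(P,P_{\theta_g})$, so that $a\le\sqrt{\epsilon/2}$ by Pinsker's inequality. Drawing $x$ from $P$ instead of $P_{\theta_g}$ changes the left side by at most $a$. Moreover, $\mathbb E_{x\sim P}\mathrm{TV}(P(\cdot|x),P_{\theta_g}(\cdot|x))\le2a$. The remaining expected distance, from $P(\cdot|x)$ to the prediction, is at most $\sqrt{\mathcal E_n/2}$ by the inequalities of Pinsker and Jensen. ∎

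**Averaging over context lengths.** Use the notation of Appendix B. The product of the LLM's mixture probabilities for the format tokens of $Z_{1:N}$ is at most $e^{N\Delta}$ times the true product. By Eq. 4, the product of its mixture probabilities for the other tokens is therefore at least $e^{-2N\Delta}\int P_\theta^N(Z_{1:N})\,\pi(d\theta)$. The chain rule for relative entropy and the estimate in Appendix B.2 give
$$\frac1N\sum_{t=0}^{n}\mathcal E_t\le2\Delta+\epsilon+\frac{\log(1/w)}N.$$
This is the classical averaged bound, and it does not grow with $n$. When $\kappa\delta$ is small, the failures in Theorems 2 and 3 thus occupy a small fraction of context lengths, and the average loss does not reveal them.
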